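# A Short Proof of the Goemans–Ramakrishnan Theorem on Parity Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goemans and Ramakrishnan proved that a set minimizing a submodular function over a parity subfamily of a finite lattice family, unless it is empty or the whole groundset, also minimizes the function over all members of the lattice family that contain some element $a$ and avoid some element $b$. We give a short, self-contained proof. It considers a shortest formula that builds a member of the parity family out of sets of smaller value, and it uses submodularity once and the parity condition once. The same argument gives their refinement for minimal minimizers, on which their polynomial-time algorithm rests.

## 1. Introduction

A submodular function can be minimized in polynomial time over any family of sets closed under union and intersection [5, 7]. Some natural families are not closed in this way and are still tractable. The sets of odd cardinality are the classical example, treated by Padberg and Rao [11] for cut functions and by Grötschel, Lovász and Schrijver [5, 6] in general. Goemans and Ramakrishnan [4] extended these results to *parity families*. They showed that, apart from the empty set and the groundset, an optimal set remains optimal when the parity constraint is replaced by a suitable constraint of the form "contain $a$ and avoid $b$".

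In this paper, we give a simpler proof of their theorem. If no pair $a,b$ works, then the optimal set can be written as a union of intersections of sets of smaller value. We take a shortest formula that produces any member of the parity family from such sets, and look at an innermost operation. The four sets involved in that operation, carried through the rest of the formula, violate the parity condition.

Section 2 contains the definitions and statements, and Section 3 compares our argument with earlier ones. The proof is in Section 4 and relies on no outside result. Section 5 recovers the algorithm of [4]. In Section 6, we observe that the main theorem needs only a weak ordinal form of submodularity.

## 2. Definitions, Preliminaries and Results

Throughout, $V$ is a finite set and $\mathscr{C}\subseteq 2^V$ is a *lattice family*, that is, a family closed under union and intersection. We call $\mathscr{G}\subseteq\mathscr{C}$ a *parity subfamily* of $\mathscr{C}$ if, for all $A,B\in\mathscr{C}\setminus\mathscr{G}$, the sets $A\cap B$ and $A\cup B$ are either both in $\mathscr{G}$ or both outside $\mathscr{G}$. A function $f:\mathscr{C}\to\mathbb{R}$ is *submodular* if

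$$f(A\cap B)+f(A\cup B)\le f(A)+f(B)\qquad\text{for all } A,B\in\mathscr{C}.$$

For $a,b\in V$, we write $\mathscr{C}_{ab}=\{X\in\mathscr{C}: a\in X,\ b\notin X\}$. This is again a lattice family. The word *minimal* always refers to inclusion.

The following are Theorem 1, Theorem 2 and Corollary 3 of Goemans and Ramakrishnan [4]. The first is their main result.

**Theorem 1.** *Let $\mathscr{G}$ be a parity subfamily of a lattice family $\mathscr{C}\subseteq 2^V$, and let $f$ be submodular on $\mathscr{C}$. If $S^*\notin\{\emptyset,V\}$ minimizes $f$ over $\mathscr{G}$, then $S^*$ minimizes $f$ over $\mathscr{C}_{ab}$ for some $a\in S^*$ and $b\in V\setminus S^*$.*

Other minimizers over $\mathscr{C}_{ab}$ may lie outside $\mathscr{G}$, so an algorithm needs a way to single out $S^*$.

**Theorem 2.** *In the setting of Theorem 1, suppose that $S^*$ is minimal among the minimizers of $f$ over $\mathscr{G}$. Then $a$ and $b$ can be chosen so that $S^*$ is the unique minimal minimizer of $f$ over $\mathscr{C}_{ab}$.*

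**Corollary 3.** *Let $\mathscr{G}$ be a nonempty parity subfamily of $\mathscr{C}$, and let $f$ be a rational-valued submodular function on $\mathscr{C}$, all given as described in Section 5. Then $f$ can be minimized over $\mathscr{G}$ in oracle-polynomial time, using $O(|V|^2)$ submodular minimizations over lattice families.*

## 3. Previous Work and Applications

Parity families include the families $\{X\in\mathscr{C}: |X\cap T|\not\equiv q \pmod p\}$ for $T\subseteq V$ and, more generally, the triple families of [6, 7]. They also include the complement in $\mathscr{C}$ of any lattice subfamily. The theorems therefore cover minimum odd cuts, minimum even $s$-$t$ cuts, and the second smallest value of a submodular function. These applications are developed in [4].

The proof of Theorem 1 in [4] has four steps.

1. Assuming that every $a\in S^*$ lies in a subset of $S^*$ of smaller value, one chooses a maximal such subset $T_a$. One then shows that all intersections of the sets $T_a$ have value below $f(S^*)$.
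2. A double induction shows that the sets $\bigcap_{a\in I}T_a\cap\bigcup_{b\in J}T_b$ lie outside $\mathscr{G}$. The resulting contradiction yields an element $a$ that controls the subsets of $S^*$.
3. Complementation yields an element $b$ that controls the supersets of $S^*$.
4. Another application of submodularity passes from subsets and supersets of $S^*$ to all of $\mathscr{C}_{ab}$.

For Theorem 2, the first step is carried out again with weak inequalities.

Later treatments keep this plan. Schrijver's textbook account [12, Section 49.11a], which we cite from memory, follows the original argument. Nägele, Sudakov and Zenklusen [10] study congruency constraints. They retain steps 1, 3 and 4, replace step 2 by the nonexistence of certain intersection-closed set systems, and treat minimal minimizers by perturbing $f$. Mizutani [8] studies complements of hierarchical lattices, a class that does not contain all parity families. That proof also consists of a statement about subsets, its dual, and step 4.

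Our proof replaces all four steps by a single minimal counterexample. It finds $a$ and $b$ together, with no maximal witnesses, double induction, complementation or final combination step.

Several of its ingredients are not new. Using distributivity to bring the parity condition into play is the idea of step 2 (Claim 11.2 in [4]), which is the closest precedent for our argument. Identity (2) below is the standard fact behind Birkhoff's representation of rings of sets [1]. Condition (1) is the level-set form of an ordinal condition of Murota and Shioura [9], and it also appears as structural submodularity in the theory of tangles [2]. What we add is the minimization over arbitrary formulas, which treats unions and intersections alike.

## 4. Proofs

Both theorems follow from one lemma, in which the function $f$ does not appear.

**Lemma 4.** *Let $\mathscr{G}$ be a parity subfamily of a lattice family $\mathscr{C}\subseteq 2^V$, and let $\mathscr{L}\subseteq\mathscr{C}\setminus\mathscr{G}$ satisfy*

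$$A,B\in\mathscr{L}\ \Longrightarrow\ A\cap B\in\mathscr{L}\ \text{ or }\ A\cup B\in\mathscr{L}. \tag{1}$$

*Then for every $S\in\mathscr{G}\setminus\{\emptyset,V\}$ there are $a\in S$ and $b\in V\setminus S$ with $\mathscr{L}\cap\mathscr{C}_{ab}=\emptyset$.*

**Proof.** Suppose instead that there is a set $W_{ab}\in\mathscr{L}\cap\mathscr{C}_{ab}$ for every $a\in S$ and $b\in V\setminus S$. Then

$$S=\bigcup_{a\in S}\ \bigcap_{b\in V\setminus S}W_{ab}, \tag{2}$$

since the intersection indexed by $a$ contains $a$ and no element outside $S$. So there is a formula, built from members of $\mathscr{L}$ by the binary operations $\cup$ and $\cap$, whose value lies in $\mathscr{G}$. Among all such formulas, choose one with the fewest operations.

It has at least one operation, because $\mathscr{L}\cap\mathscr{G}=\emptyset$. Pick an innermost one, say $A*B$, with $A,B\in\mathscr{L}$ and $*\in\{\cup,\cap\}$. For $X\in\mathscr{C}$, let $\varphi(X)\in\mathscr{C}$ be the value of the formula when this one occurrence of $A*B$ is replaced by $X$. The replacement saves an operation, so

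$$\varphi(A*B)\in\mathscr{G},\qquad\text{but}\qquad \varphi(X)\notin\mathscr{G}\ \text{ for all } X\in\mathscr{L}. \tag{3}$$

The map $\varphi$ is a composition of zero or more maps of the form $X\mapsto X\cup P$ or $X\mapsto X\cap P$, with $P$ fixed. Each of these preserves unions and intersections, so

$$\varphi(A\cap B)=\varphi(A)\cap\varphi(B)\qquad\text{and}\qquad\varphi(A\cup B)=\varphi(A)\cup\varphi(B).$$

One of these two sets is in $\mathscr{G}$, namely $\varphi(A*B)$. One of them is outside $\mathscr{G}$, by (1) and (3). Since $\varphi(A),\varphi(B)\in\mathscr{C}\setminus\mathscr{G}$ by (3), this contradicts the parity condition. ∎

**Proof of Theorem 1.** Let $\mathscr{L}=\{X\in\mathscr{C}: f(X)<f(S^*)\}$. This family is disjoint from $\mathscr{G}$ because $S^*$ is optimal. It satisfies (1), because $A,B\in\mathscr{L}$ gives

$$f(A\cap B)+f(A\cup B)\le f(A)+f(B)<2f(S^*).$$

By Lemma 4, some $\mathscr{C}_{ab}$ contains $S^*$ and no set of smaller value. ∎

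For the refinement, we only need to enlarge $\mathscr{L}$.

**Proof of Theorem 2.** Let $\mathscr{L}$ consist of the sets $X\in\mathscr{C}$ with $f(X)<f(S^*)$, together with those with $f(X)=f(S^*)$ and $X\subsetneq S^*$. This family is disjoint from $\mathscr{G}$ because $S^*$ is a minimal minimizer. To check (1), let $A,B\in\mathscr{L}$. If $A\cap B$ or $A\cup B$ has value below $f(S^*)$, we are done. Otherwise, submodularity forces $A$, $B$, $A\cap B$ and $A\cup B$ all to have value $f(S^*)$. Then $A\subsetneq S^*$, and so $A\cap B\in\mathscr{L}$.

By Lemma 4, some $\mathscr{C}_{ab}$ contains $S^*$ and is disjoint from $\mathscr{L}$. Thus $S^*$ is a minimal minimizer of $f$ over $\mathscr{C}_{ab}$. If $W$ is any minimizer over $\mathscr{C}_{ab}$, then so is $S^*\cap W$, because

$$f(S^*\cap W)\le f(S^*)+f(W)-f(S^*\cup W)\le f(S^*).$$

Hence $S^*\cap W=S^*$. Every minimizer therefore contains $S^*$, which proves uniqueness. ∎

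## 5. Algorithmic Implications

For completeness, we recall how Corollary 3 is deduced in [4]. The family $\mathscr{C}$ is given by its digraph encoding [7, Section 10.3], from which an encoding of $\mathscr{C}_{ab}$ is obtained in polynomial time. The family $\mathscr{G}$ is given by a membership oracle. The function $f$ is given by a value oracle, along with a bound $\beta$ on the bit size of its values. *Oracle-polynomial* means polynomial in $|V|$ and $\beta$, with each oracle call counted as one step. We use the theorem of Grötschel, Lovász and Schrijver [5, 7] that, in this model, a minimizer of a submodular function over a nonempty lattice family can be found in oracle-polynomial time.

**Proof of Corollary 3.** Distinct values of $f$ differ by at least $2^{-2\beta}$. Put $\epsilon=2^{-2\beta}/(|V|+1)$. For each pair $a,b$ with $\mathscr{C}_{ab}\ne\emptyset$, compute a set $S_{ab}$ minimizing the submodular function $f(X)+\epsilon|X|$ over $\mathscr{C}_{ab}$. By the choice of $\epsilon$, this set is a minimal minimizer of $f$ over $\mathscr{C}_{ab}$. By Theorem 2, every minimal minimizer of $f$ over $\mathscr{G}$ is $\emptyset$, $V$, or one of the sets $S_{ab}$. It therefore suffices to return the best of these candidates that belongs to $\mathscr{G}$. At most $|V|(|V|-1)$ minimizations are performed. ∎

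## 6. Ordinally Submodular Functions

Our proof of Theorem 1 uses very little about $f$. Consider the condition

$$\min\{f(A\cap B),f(A\cup B)\}\le\max\{f(A),f(B)\}\qquad\text{for all }A,B\in\mathscr{C}. \tag{4}$$

It is called $(\mathrm{QSB_w})$ by Murota and Shioura [9], and it is the weakest of the conditions (Q1)–(Q4) compared by Fujishige and Mizutani [3].

**Theorem 5.** *Theorem 1 remains true if $f$ takes values in any totally ordered set and submodularity is replaced by (4).*

**Proof.** By (4), the family $\{X\in\mathscr{C}: f(X)<f(S^*)\}$ satisfies (1), and it is disjoint from $\mathscr{G}$. Apply Lemma 4. ∎

The principle behind step 4 of the earlier proofs is that a set which is optimal among its subsets and supersets is optimal in the whole lattice family. This principle fails under (4). For example, let $V=\{1,2\}$ and $\mathscr{C}=2^V$, with $f(\{2\})=0$ and $f=1$ on the other three sets. Then (4) holds and $\{1\}$ is optimal among its subsets and supersets, yet it does not minimize $f$. Theorem 5 is purely structural: we do not claim Theorem 2 or Corollary 3 under (4).

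## References

[1] G. Birkhoff: Rings of sets, *Duke Mathematical Journal*, **3** (1937), 443–454.

[2] R. Diestel, J. Erde and D. Weißauer: Structural submodularity and tangles in abstract separation systems, *Journal of Combinatorial Theory, Series A*, **167** (2019), 155–180.

[3] S. Fujishige and R. Mizutani: A note on ordinal submodularity, arXiv:2602.16203, 2026.

[4] M. X. Goemans and V. S. Ramakrishnan: Minimizing submodular functions over families of sets, *Combinatorica*, **15** (1995), 499–513.

[5] M. Grötschel, L. Lovász and A. Schrijver: The ellipsoid method and its consequences in combinatorial optimization, *Combinatorica*, **1** (1981), 169–197.

[6] M. Grötschel, L. Lovász and A. Schrijver: Corrigendum to our paper "The ellipsoid method and its consequences in combinatorial optimization", *Combinatorica*, **4** (1984), 291–295.

[7] M. Grötschel, L. Lovász and A. Schrijver: *Geometric Algorithms and Combinatorial Optimization*, Springer-Verlag, Berlin, 1988.

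[8] R. Mizutani: Minimizing submodular functions over hierarchical families, arXiv:2601.14805, 2026.

[9] K. Murota and A. Shioura: Quasi M-convex and L-convex functions—quasiconvexity in discrete optimization, *Discrete Applied Mathematics*, **131** (2003), 467–494.

[10] M. Nägele, B. Sudakov and R. Zenklusen: Submodular minimization under congruency constraints, *Combinatorica*, **39** (2019), 1351–1386.

[11] M. W. Padberg and M. R. Rao: Odd minimum cut-sets and $b$-matchings, *Mathematics of Operations Research*, **7** (1982), 67–80.

[12] A. Schrijver: *Combinatorial Optimization: Polyhedra and Efficiency*, Springer-Verlag, Berlin, 2003.
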